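# Convergence and Divergence of the Convex and Semi-Nonnegative Matrix Factorization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Li and Jordan proved that their multiplicative updates for Semi-NMF and Convex-NMF do not increase the residual. We study the iterates of these algorithms, with no safeguard and no boundedness assumption. The square root in the updates can be replaced by any exponent in $(0,1]$ without losing monotonicity, and by no larger one. For every exponent below one, each run of Convex-NMF either converges, up to rescaling, to a KKT point or tends to infinity. For data of rank at least two, all runs converge for all numbers of factors if and only if the origin lies outside the convex hull of the data. For Semi-NMF we prove a weighted length bound valid for every run, and a similar alternative. We also show that, for almost every data matrix and at least three factors, Semi-NMF stalls from an open set of starts: the approximation converges, the basis grows linearly, and the error stays a fixed amount above the optimum of the algorithm's own convex subproblem.

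**Index Terms**

Nonnegative Matrix Factorization, Multiplicative Updates, Convergence, Łojasiewicz Inequality

## I. Introduction

Multiplicative updates are among the most widely used tools for nonnegative matrix factorization (NMF). They need no step size, preserve nonnegativity, and never increase the objective [1]. Monotonicity makes the objective values converge, but it says little about the factors, which are what a data analyst interprets.

Ding, Li and Jordan [2] extended these updates to data of mixed sign through two models, Semi-NMF and Convex-NMF. Their main results (Theorems 1 and 6 of [2]) concern one factor while the other is held fixed. They show that the residual is non-increasing and that a limit, if there is one, satisfies complementary slackness. Convergence of the alternating algorithms to a local minimum is asserted in Section III-C of [2], but does not follow from those results.

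Later convergence results mostly change the algorithm or the problem. For ordinary NMF, stationarity of limit points is known for modified updates [3], for updates kept above a positive threshold [4], [5], and for regularized objectives [6]. Local stability, with the exponent as a step size, is studied in [7]. Other multiplicative rules handle a single convex quadratic program with a mixed-sign Hessian [8], [9]; the rule in [9] has exponent one and adds a diagonal term to the splitting of the Hessian. Convergence of whole sequences has recently been proved for bounded runs of Bregman proximal methods [10], [11]. The closest work on the present models is by Gillis and Kumar [12]. They note that the Semi-NMF algorithm lacks a stationarity guarantee and locks entries at zero. They also give a matrix with no optimal Semi-NMF, and show that the SVD solves Semi-NMF for nonnegative data with an irreducible Gram matrix.

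Our aim is to replace the monotonicity theorems of [2] by theorems on the alternating iterations themselves. The main obstacle is specific to mixed signs: large rank-one terms can cancel, so a small residual does not bound the factors. For Convex-NMF we show that this is the only obstacle to convergence, and we identify the data for which it arises. For Semi-NMF we show that it arises for almost all data, including data for which the SVD supplies a global minimizer.

Section II recalls the algorithms and gives a small example. Section III contains the convergence theorems. Section IV proves the stalling theorem. Section V treats kernels and data that surround the origin, and Section VI concludes.

## II. Semi-NMF and Convex-NMF

Let $X=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R^{p\times n}$ have no zero column, and put $K=X^TX$. Both models minimize
$$J=\|X-FG^T\|^2,\qquad F\in\mathbb R^{p\times k},\quad G\in\mathbb R_+^{n\times k}.$$
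Norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. The entrywise positive and negative parts of $A$ are $A^\pm$, and $\circ$ is the entrywise product. We write $E_{k-1}$ for the squared error of the best approximation of $X$ of rank at most $k-1$.

A feasible point is a *KKT point* if each partial derivative of $J$ is zero at free or positive variables, and nonnegative at constrained variables equal to zero. We allow an exponent $\eta>0$ in the updates. The algorithms of [2] are the case $\eta=1/2$.

### A. Semi-NMF

Here $F$ is unconstrained. A run starts from any $G_0>0$ and repeats two steps.

(S1) Set $F_t=XG_t(G_t^TG_t)^{\dagger}$, which minimizes $J$ over $F$.

(S2) With $F=F_t$, obtain $G_{t+1}$ from $G_t$ by
$$G_{i\ell}\leftarrow G_{i\ell}\left(\frac{[(X^TF)^++G(F^TF)^-]_{i\ell}}{[(X^TF)^-+G(F^TF)^+]_{i\ell}}\right)^{\eta}.\tag{1}$$

An entry is left unchanged if it or its denominator is zero. For a positive entry, the denominator vanishes only when $\mathbf f_\ell=0$, and then so does the numerator.

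### B. Convex-NMF

Here $F=XW$ with $W\in\mathbb R_+^{n\times k}$. A run starts from any $W_0,G_0>0$ and repeats two steps.

(C1) Update $G$ by
$$G_{i\ell}\leftarrow G_{i\ell}\left(\frac{[K^+W+GW^TK^-W]_{i\ell}}{[K^-W+GW^TK^+W]_{i\ell}}\right)^{\eta}.\tag{2}$$

(C2) Update $W$ by
$$W_{i\ell}\leftarrow W_{i\ell}\left(\frac{[K^+G+K^-WG^TG]_{i\ell}}{[K^-G+K^+WG^TG]_{i\ell}}\right)^{\eta}.\tag{3}$$

Since $K_{ii}>0$, all numerators, denominators and iterates are positive.

A *rescaling* multiplies $\mathbf f_\ell$ or $\mathbf w_\ell$ by a positive number and divides $\mathbf g_\ell$ by the same number. It commutes with Eqs. (1)–(3) and preserves KKT points. We therefore measure the factors by
$$m_\ell=\|\mathbf f_\ell\|\|\mathbf g_\ell\|\ \text{ (Semi-NMF)},\qquad m_\ell=\|\mathbf w_\ell\|\|\mathbf g_\ell\|\ \text{ (Convex-NMF)},\qquad M=\sum_\ell m_\ell .$$
A run *diverges* if $M_t\to\infty$. No rescaling of such a run has a limit point. The *balanced* iterates of Convex-NMF are those rescaled so that $\|\mathbf w_\ell\|=\|\mathbf g_\ell\|$.

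### C. An Illustration

Even a convergent run of Semi-NMF can miss the KKT conditions, through the locking noted in [12]. Take $k=1$, the initialization $G_0=1.2\,(1,1,1)^T$ prescribed in [2], and
$$X=\begin{pmatrix}20&0&1\\0&10&-5\end{pmatrix}.$$
The first basis vector $\mathbf f$ is a positive multiple of $(21,5)^T$. Thus $\mathbf x_3^T\mathbf f<0$, and Eq. (1) sets $G_{31}$ to zero permanently. Each later step multiplies $G_{21}/G_{11}$ by $4^{-\eta}$, so the direction of $\mathbf f$ tends to $(1,0)^T$. In that direction $\partial J/\partial G_{31}=-2\mathbf x_3^T\mathbf f<0$.

The failure in Section IV has a different cause. There, all entries of $G$ stay bounded away from zero.

## III. Algorithms and analysis

For a run with non-increasing residuals $J_t$, write
$$D_t=J_t-J_{t+1},\qquad J_\infty=\lim J_t,\qquad r_t=J_t-J_\infty .$$
The letters $c,C$ denote positive constants independent of $t$, which may change from line to line.

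### A. Algorithm for Semi-NMF

**Theorem 1:** (A) For fixed $F$, Eq. (1) never increases $J$ if $0<\eta\le1$. For each $\eta>1$ it can increase $J$.

(B) Let $0<\eta<1$. Every run satisfies
$$\sum_t\frac{\sqrt{D_t}}{1+M_t}<\infty.\tag{4}$$
If $M_t$ is bounded, then $F_tG_t^T$ converges. Whether or not $M_t$ is bounded, each column $\mathbf g_\ell$ with $\liminf_t m_{\ell,t}/(1+M_t)>0$ converges to a nonzero vector.

(C) Suppose in addition that $J_t<E_{k-1}$ for some $t$. Then either the run diverges or $(F_t,G_t)$ converges. A limit satisfies all KKT conditions, except possibly the sign condition at entries that became zero after finitely many steps. If $k=2$ and the run diverges, $G_t$ still converges, and its two limiting columns are nonzero and proportional.

The level $E_{k-1}$ in (C) is one that Semi-NMF with $k$ factors can always achieve [12, Theorem 1].

**Proof.** We use a descent estimate and a gradient inequality, given in Propositions 2 and 3 below.

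(A) Apply Proposition 2 to the variable $G$, with $A_1G=G(F^TF)^+$, $A_2G=G(F^TF)^-$, $b_1=(X^TF)^+$ and $b_2=(X^TF)^-$. This gives monotonicity.

For sharpness take $X=(0,1)^T$, $F=(\mathbf e_1,-\mathbf e_1)$ and $G=(g_1,g_2)>0$ with $g_1\ne g_2$. Then $J=1+(g_1-g_2)^2$. The update preserves $g_1g_2$ and multiplies $\log(g_1/g_2)$ by $1-2\eta$. So $J$ increases if $\eta>1$. At $\eta=1$ the two entries are exchanged at every step.

(B) Proposition 2(a,b) gives
$$\|\mathbf f_{\ell,t}\|\,\|\mathbf g_{\ell,t+1}-\mathbf g_{\ell,t}\|\le C\sqrt{D_t},\qquad \|F_t(G_{t+1}-G_t)^T\|\le C\sqrt{D_t}.\tag{5}$$

Fix $t$, and rescale $(F_t,G_t)$ so that the nonzero columns of $G_t$ have unit length. A zero column of $G_t$ gives a zero column of $F_t$, so now $\|\mathbf f_\ell\|=m_\ell$ for all $\ell$. The numerators $P$ and denominators $N$ in Eq. (1) are therefore at most $C(1+M_t)^2$.

Put $\Phi(U,F)=\|X-F(U\circ U)^T\|^2$. At $F=F_t$ and the entrywise root $U=\sqrt{G_t}$ we have $\nabla_F\Phi=0$. By Proposition 2(c),
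$$\|\nabla_U\Phi\|^2=16\sum_{i,\ell}G_{i\ell}(P-N)_{i\ell}^2\le C(1+M_t)^2D_t .$$
Apply Proposition 3 to the set $\{|U_{i\ell}|\le1,\ \nabla_F\Phi=0\}$ and the value $J_\infty$. It gives $r_t^\theta\le C(1+M_t)\sqrt{D_t}$ for large $t$. If $r_t=0$, the remaining terms of Eq. (4) vanish. Otherwise, concavity of $r^{1-\theta}$ yields
$$\frac{\sqrt{D_t}}{1+M_t}\le C\frac{D_t}{r_t^\theta}\le C\big(r_t^{1-\theta}-r_{t+1}^{1-\theta}\big).\tag{6}$$
Summing proves Eq. (4).

Step (S1) is an orthogonal projection, so $\|(F_{t+1}-F_t)G_{t+1}^T\|^2\le D_t$. With Eq. (5), this shows that the product moves by at most $C\sqrt{D_t}$ per iteration. It therefore converges if $M_t$ is bounded.

If $m_{\ell,t}\ge c(1+M_t)$ for large $t$, Eqs. (4) and (5) show that the relative increments $\|\mathbf g_{\ell,t+1}-\mathbf g_{\ell,t}\|/\|\mathbf g_{\ell,t}\|$ are summable. A sequence of nonzero vectors with this property has norms bounded above and away from zero, and so converges to a nonzero vector.

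(C) Suppose $J_{t_0}<E_{k-1}$, and put $\mu=\sqrt{E_{k-1}}-\sqrt{J_{t_0}}$. For $t\ge t_0$, the matrix $F_tG_t^T$ is at distance at least $\mu$ from every matrix of rank less than $k$. Hence its $k$th singular value and every $m_{\ell,t}$ are at least $\mu$. Let $\sigma_t$ be the $k$th singular value of $G_t$ after its columns are normalized. Since $\|F_tG_t^T\|\le\|X\|$,
$$\mu\le M_t\sigma_t\le\sqrt k\,\|X\|.\tag{7}$$

Suppose the run does not diverge. Then $\sigma_t\ge2\gamma$ infinitely often, for some $\gamma>0$. Whenever $\sigma_t\ge\gamma$, Eq. (7) bounds $M_t$. By Eq. (5), the relative increments of all columns, and hence $|\sigma_{t+1}-\sigma_t|$, are then at most $C\sqrt{D_t}/(1+M_t)$.

Choose a time with $\sigma_t\ge2\gamma$ after which these bounds sum to less than $\gamma$. By induction, $\sigma_t\ge\gamma$ from then on. Thus $G_t$ converges to a matrix of rank $k$, and $F_t$ converges with it. At the limit $\nabla_FJ=0$.

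For the remaining KKT conditions, consider an entry that never vanishes. It is a convergent positive sequence with
$$x_{t+1}=x_t(P_t/N_t)^\eta,\qquad P_t\to P,\quad N_t\to N,\tag{8}$$
and its limiting partial derivative is $2(N-P)$. If $P>N$, then $x_t\to\infty$, which is impossible. If $P<N$, then $x_t\to0$. These are the KKT conditions for that entry.

Finally let $k=2$. Then $|m_1-m_2|\le\|FG^T\|\le\|X\|$, so in a divergent run $m_{\ell,t}/(1+M_t)\to1/2$. Both columns have nonzero limits by (B), and $\sigma_t\to0$ by Eq. (7). □

**Proposition 2:** Let $q(x)=x^TAx-2b^Tx$ with $A$ positive semidefinite. Write $A=A_1-A_2$ and $b=b_1-b_2$, where all four parts are entrywise nonnegative and $A_1,A_2$ are symmetric. For $x\ge0$ put
$$P=b_1+A_2x,\qquad N=b_2+A_1x,$$
and assume that $P_i=0$ whenever $x_i>0=N_i$. Let $x_i'=x_i(P_i/N_i)^\eta$ if $x_iN_i>0$, and $x_i'=x_i$ otherwise. Put $\Delta=x'-x$ and $T=\Delta^T(P-N)$, and let $L$ be the largest entry of $P$ and $N$. If $0<\eta\le1$, then:

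(a) $\Delta^TA\Delta\le(1+\eta)T$ and $q(x)-q(x')\ge(1-\eta)T\ge0$;

(b) $\sum_i(A_1)_{ii}\Delta_i^2\le T$;

(c) $\sum_i\max(x_i,x_i')(P_i-N_i)^2\le LT/\eta$.

**Proof.** Indices with $x_iN_i=0$ contribute nothing, and we omit them from the sums. We have $T=\sum T_i$ with $T_i=|\Delta_i||P_i-N_i|$. Since $\rho^\eta-1\le\eta(\rho-1)$ for $\rho\ge1$, and $1-\rho^\eta\le1-\rho$ for $0\le\rho\le1$,
$$\frac{N_i\Delta_i^2}{x_i}\le\begin{cases}\eta T_i&\text{if }\Delta_i\ge0,\\ T_i&\text{if }\Delta_i<0.\end{cases}\tag{9}$$
As $N_i\ge(A_1)_{ii}x_i$, this proves (b).

For $v\ge0$ supported on the retained indices,
$$v^TAv\le v^TA_1v\le\sum_i\frac{(A_1x)_i}{x_i}v_i^2\le\sum_i\frac{N_i}{x_i}v_i^2 .$$
The middle inequality is that of Lee and Seung [1], and follows from $2v_iv_j\le v_i^2x_j/x_i+v_j^2x_i/x_j$. We apply the bound separately to $\Delta^+$ and $\Delta^-$. Let $T_+$ and $T_-$ be the sums of $T_i$ over their supports. Because $\sqrt{v^TAv}$ is a seminorm, Eq. (9) and the Cauchy–Schwarz inequality give
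$$\sqrt{\Delta^TA\Delta}\le\sqrt{\eta T_+}+\sqrt{T_-}\le\sqrt{(1+\eta)T}.$$
Now (a) follows from $q(x)-q(x')=2T-\Delta^TA\Delta$.

For (c), let $\rho=\min(P_i,N_i)/\max(P_i,N_i)$. Then
$$|\Delta_i|=\max(x_i,x_i')(1-\rho^\eta)\ge\eta\max(x_i,x_i')(1-\rho)\ge\frac\eta L\max(x_i,x_i')|P_i-N_i|.$$
Multiply by $|P_i-N_i|$ and sum. □

The next statement is a form of the Łojasiewicz inequality in which some variables may be unbounded. Its proof follows Kurdyka's argument [13]. Summing such an inequality as in Eq. (6) is standard [14], and square-root coordinates serve a related purpose in [10], [11].

**Proposition 3:** Let $\Phi(u,z)$ be a polynomial and let $v\in\mathbb R$. Let $\mathcal S$ be a semialgebraic set on which $u$ is bounded and $\nabla_z\Phi=0$. There are $c,\epsilon>0$ and $\theta\in(1/2,1)$ such that
$$\|\nabla_u\Phi\|\ge c(\Phi-v)^\theta\quad\text{on }\ \mathcal S\cap\{v<\Phi<v+\epsilon\}.$$

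**Proof.** The set $\Phi(\mathcal S)$ is a finite union of points and intervals. If it misses some interval $(v,v+\epsilon)$, there is nothing to prove. Otherwise it contains one.

Let $\omega(r)$ be the infimum of $\|\nabla_u\Phi\|$ on $\mathcal S\cap\{\Phi=v+r\}$. A semialgebraic family of nonempty sets has a semialgebraic selection [15]. So there is a semialgebraic curve $(u(r),z(r))\in\mathcal S$ on which $\Phi=v+r$ and $\|\nabla_u\Phi\|\le\omega(r)+r$.

For small $r>0$, its coordinates have convergent Puiseux expansions [15]. Those of $u$ contain no negative powers, because $u$ is bounded. Hence $\|du/dr\|\le Cr^{-\theta}$ for some $\theta\in(1/2,1)$. Differentiating $\Phi=v+r$ gives
$$1=\langle\nabla_u\Phi,du/dr\rangle\le C(\omega(r)+r)r^{-\theta}.$$
Thus $\omega(r)\ge cr^\theta$ for small $r$. □

### B. Algorithm for Convex-NMF

**Theorem 4:** (A) Eqs. (2) and (3) never increase $J$ if $0<\eta\le1$. For each $\eta>1$, Eq. (3) can increase $J$.

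(B) Let $0<\eta<1$. Every run either diverges or has balanced iterates that converge to a KKT point. In the second case, for some $\gamma>0$,
$$J_t-J_\infty=O(t^{-1-\gamma}),\qquad \big\|W_tG_t^T-\lim_s W_sG_s^T\big\|=O(t^{-\gamma/2}).$$
Balancing is needed only for terms $\mathbf w_\ell\mathbf g_\ell^T$ that tend to zero. There are none if $J_t<E_{k-1}$ for some $t$.

(C) Let $0<\eta<1$. If $0\notin\operatorname{conv}(\mathbf x_1,\dots,\mathbf x_n)$, then no run diverges, for any $k$. If $0\in\operatorname{conv}(\mathbf x_1,\dots,\mathbf x_n)$ and $\operatorname{rank}X\ge2$, then for some $k$ all runs from a nonempty open set of positive starts diverge. For centered data, this holds for every $k$ with $2\le k\le\operatorname{rank}X$.

**Proof.** Both updates are instances of Proposition 2. For Eq. (2), the operators $A_1,A_2$ send $G$ to $GW^TK^\pm W$, and $b_1,b_2$ are $K^\pm W$. For Eq. (3), they send $W$ to $K^\pm WG^TG$, and $b_1,b_2$ are $K^\pm G$. This proves monotonicity.

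For sharpness take $X=(1,-1)$, $k=1$ and $G=(\alpha,\alpha)^T$, so that $J=2+2\alpha^2(w_1-w_2)^2$. As $\alpha\to\infty$, Eq. (3) tends to the two-variable map in the proof of Theorem 1(A). For $\eta>1$, $w_1\ne w_2$ and large $\alpha$, it therefore increases $J$.

Part (B) is Proposition 5 below.

For (C), suppose first that the origin is outside the convex hull. Then some $\mathbf u$ satisfies $\mathbf u^T\mathbf x_i\ge1$ for all $i$. Along any run,
$$M\le\sum_{i,j}(WG^T)_{ij}\le\mathbf u^TXWG^T\mathbf 1\le\sqrt n\,\|\mathbf u\|\big(\|X\|+\sqrt{J_0}\big).$$

In the other case, Proposition 6 below gives the stated values of $k$, for which $J_*=\inf J$ is not attained. Each KKT point gives a critical point of the polynomial
$$\Phi(U,V)=\|X-X(U\circ U)(V\circ V)^T\|^2.\tag{10}$$
A polynomial has finitely many critical values [15]. So all KKT points have $J\ge J_*+\epsilon$, for some $\epsilon>0$. The positive starts with $J_0<J_*+\epsilon$ form a nonempty open set, and by (B) all of their runs diverge. □

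**Proposition 5:** Let $0<\eta<1$. If $M_t\le B$ for infinitely many $t$, the convergence statements of Theorem 4(B) hold.

**Proof.** Let $\kappa=\min_iK_{ii}>0$. The diagonal entries of $A_1$ belonging to column $\ell$ are at least $\kappa\|\mathbf w_\ell\|^2$ in (C1), and at least $\kappa\|\mathbf g_\ell\|^2$ in (C2). By Proposition 2(a,b), the change in either step of iteration $t$ satisfies
$$\|\Delta(\mathbf w_\ell\mathbf g_\ell^T)\|\le\sqrt{\frac{D_t}{\kappa(1-\eta)}}.\tag{11}$$

Consider a time with $M_t\le B+1$, and rescale so that $W_t$ has unit columns. By Eq. (11), $G_t$ and $G_{t+1}$ are bounded independently of $t$. So are the numerators and denominators of both steps.

We estimate the squared gradient of Eq. (10) at $(\sqrt{W_t},\sqrt{G_{t+1}})$. Its $U$-part is at most $CD_t$, by Proposition 2(c) applied to (C2). In the notation of Proposition 2 applied to (C1), its $V$-part is
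$$16\sum_ix_i'(N-P+A\Delta)_i^2 .$$
This is also at most $CD_t$, by parts (a) and (c) and the inequality $(A\Delta)_i^2\le A_{ii}\,\Delta^TA\Delta$.

The value of $\Phi$ at this point lies between $J_{t+1}$ and $J_t$. Proposition 3, with $\mathcal S$ a ball and no variable $z$, gives $r_{t+1}^\theta\le C\sqrt{D_t}$ for large $t$. Also $r_t^\theta\le r_{t+1}^\theta+D_t^\theta$ and $\theta>1/2$. Arguing as in Eq. (6), we obtain
$$r_t^\theta\le C\sqrt{D_t},\qquad \sqrt{D_t}\le C\big(r_t^{1-\theta}-r_{t+1}^{1-\theta}\big)\tag{12}$$
for all large $t$ with $M_t\le B+1$.

Choose a late time $t_0$ with $M_{t_0}\le B$. By Eqs. (11) and (12), up to and including its first exit from $[0,B+1]$, the quantity $M_t$ changes by at most $Cr_{t_0}^{1-\theta}<1$. So there is no exit. Hence $\sum\sqrt{D_t}<\infty$, and each term $\mathbf w_\ell\mathbf g_\ell^T$ converges, with error $O(r_t^{1-\theta})$.

Eq. (12) also gives $r_t-r_{t+1}\ge cr_t^{2\theta}$. Thus $r_t^{1-2\theta}$ grows at least linearly while $r_t>0$. The rates follow with $\gamma=(2-2\theta)/(2\theta-1)$.

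Suppose that term $\ell$ has a nonzero limit. By Eq. (11), the relative increments of the original, unrescaled vectors $\mathbf w_\ell$ and $\mathbf g_\ell$ are summable. Both therefore converge to nonzero vectors. With $Z=WG^T$, their numerators and denominators are
$$(K^\pm+Z^TK^\mp)\mathbf w_\ell\quad\text{and}\quad(K^\pm+K^\mp Z)\mathbf g_\ell .$$
These converge, so the argument at Eq. (8) gives the KKT conditions for column $\ell$.

If term $\ell$ tends to zero, its balanced vectors tend to zero. The corresponding gradients $2K(Z-I)\mathbf g_\ell$ and $2(Z-I)^TK\mathbf w_\ell$ then vanish at the limit. In this case the limit of $Z$ has rank less than $k$, so $J_\infty\ge E_{k-1}$. □

**Proposition 6:** If $0\in\operatorname{conv}(\mathbf x_1,\dots,\mathbf x_n)$ and $\operatorname{rank}X\ge2$, then Convex-NMF has no minimizer for some $k$. For centered data it has none for any $2\le k\le\operatorname{rank}X$.

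**Proof.** Let $\mathcal C$ be the cone generated by the data. The subspace $\mathcal L=\mathcal C\cap(-\mathcal C)$ is nonzero, because the data points are nonzero. Convex-NMF chooses $k$ columns of $F$ in $\mathcal C$ to minimize $\sum_i\operatorname{dist}(\mathbf x_i,\operatorname{cone}F)^2$.

We use a construction that extends the example in [12, Section 4]. Let $\mathcal U\subseteq\mathcal L$ be a subspace of dimension $j\ge1$, and let $\mathbf u\in\mathcal C$. Choose $\mathbf a_0,\dots,\mathbf a_j$ spanning $\mathcal U$ with sum zero. The vectors $\mathbf a_i+\epsilon\mathbf u$ lie in $\mathcal C$. Their cone contains $\mathbf u$, and it approaches every point of $\mathcal U$ as $\epsilon\downarrow0$. Thus $j+1$ columns approximate any finite subset of $\mathcal U+\mathbb R_+\mathbf u$ arbitrarily well.

*Case 1: $\mathcal C\ne\mathcal L$.* Write $\mathcal C=\mathcal L+\mathcal C'$, where $\mathcal C'=\mathcal C\cap\mathcal L^\perp$ is a pointed cone with $q\ge1$ extreme rays. Take $k=\dim\mathcal L+q$. Apply the construction to $\mathcal L$ and one ray, and use one column for each other ray. This shows that $\inf J=0$.

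Attaining zero requires $\operatorname{cone}F=\mathcal C$. Projecting onto $\mathcal L^\perp$ shows that at least $q$ columns must then lie outside $\mathcal L$. Since $\mathcal C'$ is pointed, the columns inside $\mathcal L$ must generate $\mathcal L$ as a cone, which takes at least $\dim\mathcal L+1$ of them. The total exceeds $k$.

*Case 2: $\mathcal C=\mathcal L$.* This includes centered data. Let $2\le k\le\operatorname{rank}X$ and let $F$ be feasible. We find a half-space of a $k$-dimensional subspace of $\mathcal L$ that contains $\operatorname{cone}F$ and is strictly closer to some data point. The construction then shows that $F$ is not optimal.

If $\operatorname{rank}F<k$, take a subspace $\mathcal U\subset\mathcal L$ of dimension $k-1$ containing the columns of $F$, and a nonzero $\mathbf u\in\mathcal L\cap\mathcal U^\perp$. Since $\mathbf u\in\mathcal C$, some $\mathbf x_i$ has $\mathbf u^T\mathbf x_i>0$. The half-space $\mathcal U+\mathbb R_+\mathbf u$ is strictly closer to this point.

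If $\operatorname{rank}F=k$, let $\mathcal V$ be the range of $F$. Since $k\ge2$, we can choose $\mathbf u\in\mathcal V$ with $F^T\mathbf u>0$ that is parallel to no nonzero projection of a data point onto $\mathcal V$. Since $-\mathbf u\in\mathcal C$, some $\mathbf x_i$ has $\mathbf u^T\mathbf x_i<0$. Its unique nearest point in $\{\mathbf v\in\mathcal V:\mathbf u^T\mathbf v\ge0\}$ is nonzero and orthogonal to $\mathbf u$. That point is not in $\operatorname{cone}F$, so this half-space is strictly closer. □

## IV. Stalling of Semi-NMF

Theorem 4 gives a large class of data, including all nonnegative data, on which Convex-NMF always converges. For Semi-NMF with $3\le k<n$, the corresponding class has measure zero.

**Theorem 7:** Let $p\ge2$, $3\le k<n$ and $0<\eta<1$. For Lebesgue-almost every $X\in\mathbb R^{p\times n}$, there are $c>0$ and a nonempty open set of positive starts whose runs have the following properties.

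(A) Every $G_t$ is positive, and $G_t$ converges to a positive matrix of rank $k-1$. The product $F_tG_t^T$ converges, and $M_t=\Theta(t)$.

(B) For every $t$,
$$J_t\ \ge\ \min_{G\ge0}\|X-F_tG^T\|^2+c .$$

For example, if $p=k$ and $X>0$, then $F=I$, $G=X^T$ is an exact factorization. For almost every such $X$, the residuals of these runs still have a positive limit.

**Proof.** Proposition 8 computes one iteration near a matrix $G$ of rank $k-1$. Proposition 9 deduces (A) and (B) under a nondegeneracy condition. Lemma 10 verifies that condition for almost every $X$. □

These statements use the following coordinates. A matrix $G$ of rank $k$ can be written uniquely as
$$G=(H,\ H\mathbf a-\delta\mathbf d),\qquad \delta>0,\quad\|\mathbf d\|=1,\quad H^T\mathbf d=0,$$
where $H$ consists of its first $k-1$ columns. Put
$$\tilde H=H(H^TH)^{-1},\qquad \Pi=\tilde HH^T,\qquad Q=I-\Pi-\mathbf d\mathbf d^T,\qquad K_H=(I-\Pi)K(I-\Pi).$$
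Thus $\Pi$ projects onto the range of $H$, and $Q$ onto the orthogonal complement of the range of $G$. Where the denominators are nonzero, define
$$\lambda=\mathbf d^TK\mathbf d,\qquad S=Q-\frac{QKQ}{\lambda},\qquad \mathbf y=\frac{QK\mathbf d}{\delta},$$
$$\mathbf s=H\mathbf a,\qquad b_i=\frac{(QK\Pi)_{ii}}{s_i},\qquad \beta=\mathbf d^T\mathbf b .$$
Apart from $\mathbf y$, these quantities depend only on the triple $(H,\mathbf a,\mathbf d)$.

**Proposition 8:** Let $(H,\mathbf a,\mathbf d)$ range over a compact set on which $H>0$ has rank $k-1$, $\mathbf a>0$ and $\lambda>0$. Let $\mathbf y$ be bounded. Denote the values after one iteration by primes. Then, uniformly as $\delta\to0$,
$$H'=H+O(\delta^2),\qquad \mathbf a'=\mathbf a+O(\delta^2),\qquad \mathbf d'=\mathbf d+O(\delta),\tag{13}$$
$$\delta'=\delta+\frac{\eta\beta}{\lambda}\delta^2+O(\delta^3),\qquad \mathbf y'=(I-2\eta S)\mathbf y-\eta S\mathbf b+O(\delta).\tag{14}$$

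**Proof.** Let $\mathbf z=(\mathbf a^T,-1)^T$, so that $G\mathbf z=\delta\mathbf d$. Step (S1) gives the unique $F$ with $FG^T=X(I-Q)$, namely
$$F=\frac{X\mathbf d\mathbf z^T}{\delta}+(X\tilde H,\ 0).\tag{15}$$
The numerator and denominator of Eq. (1) therefore satisfy
$$P-N=QX^TF=\mathbf y\mathbf z^T+(QK\tilde H,\ 0)=O(1).\tag{16}$$

We also have $F^TF=\lambda\delta^{-2}\mathbf z\mathbf z^T+O(\delta^{-1})$ and $X^TF=O(\delta^{-1})$. Only the last entry of $\mathbf z$ is negative, and $G_{ik}=s_i+O(\delta)$. Hence
$$N_{i\ell}=\lambda\delta^{-2}\big(|z_\ell|s_i+O(\delta)\big).$$
Expanding $(1+(P-N)_{i\ell}/N_{i\ell})^\eta$ gives
$$G'_{i\ell}-G_{i\ell}=\frac{\eta\delta^2}{\lambda}\,\frac{G_{i\ell}(P-N)_{i\ell}}{|z_\ell|s_i}+O(\delta^3).\tag{17}$$
In particular $H'=H+O(\delta^2)$ and $\Pi'=\Pi+O(\delta^2)$.

Multiply Eq. (17) by $z_\ell$ and sum over $\ell$. Use Eq. (16) together with
$$\sum_\ell G_{i\ell}|z_\ell|=2s_i+O(\delta),\qquad \sum_{\ell<k}H_{i\ell}(QK\tilde H)_{i\ell}=(QK\Pi)_{ii}.$$
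The result is
$$H'(\mathbf a-\mathbf a')+\delta'\mathbf d'=G'\mathbf z=\delta\mathbf d+\frac{\eta\delta^2}{\lambda}(2\mathbf y+\mathbf b)+O(\delta^3).$$
Applying $\Pi'$ gives $\mathbf a'=\mathbf a+O(\delta^2)$. Applying $I-\Pi'$ and using $\mathbf d^T\mathbf y=0$ gives
$$\delta'\mathbf d'=\Big(\delta+\frac{\eta\beta}{\lambda}\delta^2\Big)\mathbf d+\delta\boldsymbol\xi+O(\delta^3),\qquad \boldsymbol\xi=\frac{\eta\delta}{\lambda}Q(2\mathbf y+\mathbf b).$$
This vector is nonzero, so $G'$ has rank $k$. Since $\boldsymbol\xi\perp\mathbf d$, we obtain the formula for $\delta'$ and $\mathbf d'=\mathbf d+\boldsymbol\xi+O(\delta^2)$. Consequently,
$$Q'K\mathbf d'=QK\mathbf d+QK\boldsymbol\xi-\lambda\boldsymbol\xi-\mathbf d\,(\boldsymbol\xi^TK\mathbf d)+O(\delta^2).$$
Here $\boldsymbol\xi^TK\mathbf d=\delta\,\boldsymbol\xi^T\mathbf y=O(\delta^2)$ and $QK\boldsymbol\xi-\lambda\boldsymbol\xi=-\eta\delta S(2\mathbf y+\mathbf b)$. Dividing by $\delta'=\delta(1+O(\delta))$ gives the formula for $\mathbf y'$. □

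**Proposition 9:** Let $H_*>0$ have rank $k-1$. Suppose that the largest eigenvalue of $K_{H_*}$ is positive and simple, with unit eigenvector $\mathbf d_*$. Suppose also that $\beta\ne0$ at the base triple $(H_*,\mathbf 1,\mathbf d_*)$. Then the conclusions of Theorem 7 hold.

**Proof.** Reversing $\mathbf d_*$ leaves $\mathbf b$ unchanged, so we may assume $\beta<0$. At the base triple, the eigenvalues of $S$ on the range of $Q$ lie in $(0,1]$. Since $0<\eta<1$, we have $\|(I-2\eta S)Q\|_2<1$ there. Also $QK\tilde H\ne0$, because $\mathbf b\ne0$.

For $H$ near $H_*$, let $\mathbf d_H$ be the unit top eigenvector of $K_H$ near $\mathbf d_*$. It is a smooth function of $H$. Choose a compact neighborhood $\mathcal N$ of the base triple on which:

- $H>0$ has rank $k-1$, $\mathbf a>0$, $\lambda>0$ and $\beta<0$;
- $\|(I-2\eta S)Q\|_2\le\rho<1$ and $\|\eta S\|_2\le1$;
- one fixed entry $(QK\tilde H)_{i\ell}$ does not vanish;
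- $\|\mathbf d-\mathbf d_H\|\le C\|QK\mathbf d\|$.

The last condition can be met because $K_H\mathbf d-\lambda\mathbf d=QK\mathbf d$, and near the base triple $\lambda$ is separated from all eigenvalues of $K_H$ but the largest.

Let $Y=(1+\max_{\mathcal N}\|\mathbf b\|)/(1-\rho)$. For small $\epsilon>0$, consider the starts with $0<\delta<\epsilon$ and $\|\mathbf y\|<Y$ whose triple is at distance less than $\epsilon$ from the base triple. They are positive and form an open set. This set is nonempty, since $\mathbf y=0$ at the base triple.

We show by induction that the triple stays in $\mathcal N$, with $0<\delta_t<\epsilon$ and $\|\mathbf y_t\|\le Y$. The constants below depend on $\mathcal N$ and $Y$, but not on $\epsilon$. Suppose the claim holds through time $t$. For $\epsilon$ small, Eq. (14) gives
$$0<\delta_j-C\delta_j^2\le\delta_{j+1}\le\delta_j-c\delta_j^2\qquad(j\le t).\tag{18}$$
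Thus $\sum_{j\le t}\delta_j^2\le\epsilon/c$. By Eq. (13), the pair $(H,\mathbf a)$ remains within $O(\epsilon)$ of $(H_*,\mathbf 1)$ through time $t+1$. Next,
$$\|\mathbf d_{t+1}-\mathbf d_*\|\le\|\mathbf d_{t+1}-\mathbf d_t\|+C\delta_tY+\|\mathbf d_{H_t}-\mathbf d_*\|=O(\epsilon).$$
Finally, $\mathbf y_t$ lies in the range of $Q_t$, so
$$\|\mathbf y_{t+1}\|\le\rho Y+\max_{\mathcal N}\|\mathbf b\|+O(\epsilon)\le Y.$$
This closes the induction when $\epsilon$ is small enough.

By Eq. (18), the increments of $1/\delta_t$ lie between two positive constants. Hence $\delta_t=\Theta(1/t)$. Eq. (13) shows that $H_t$ and $\mathbf a_t$ converge. So does $\mathbf d_t$, since $\|\mathbf d_t-\mathbf d_{H_t}\|=O(\delta_t)$. Thus $G_t$ tends to the positive matrix $(H_\infty,H_\infty\mathbf a_\infty)$ of rank $k-1$, and $F_tG_t^T=X(I-Q_t)$ converges. Eq. (15) gives $M_t=\Theta(1/\delta_t)$. This proves (A).

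For (B), take the fixed entry $(i,\ell)$ chosen above, and let $\mathbf v=\mathbf e_\ell+a_\ell\mathbf e_k$. Then $\mathbf z^T\mathbf v=0$. Keep $F_t$ fixed and add $\tau\mathbf v^T$ to row $i$ of $G_t$. By Eqs. (15) and (16), $J$ changes by exactly
$$-2\tau(QK\tilde H)_{i\ell}+\tau^2\|X\tilde H\mathbf e_\ell\|^2 .$$
On $\mathcal N$, the linear coefficient is bounded away from zero and the quadratic coefficient is bounded. The entries of $G_t$ are also bounded away from zero. A step $\tau$ of small fixed size and suitable sign is therefore feasible, and it lowers $J$ by a fixed amount for every $t$. □

**Lemma 10:** If $p\ge2$ and $3\le k<n$, there is a matrix $H_*$ for which almost every $X$ satisfies the hypotheses of Proposition 9.

**Proof.** Choose $H_*>0$ of rank $k-1$ with rows 1 and 2 equal, rows 3 and 4 equal, and rows 1 and 3 not proportional. This is possible because $n-2\ge k-1\ge2$. Put $\mathbf s=H_*\mathbf 1$. Some column $\mathbf h$ of $H_*$ has $h_1/s_1\ne h_3/s_3$.

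Let $\Gamma$ be the compression of $\operatorname{diag}(h_i/s_i)$ to the range of $I-\Pi$. This range contains $\mathbf e_1-\mathbf e_2$ and $\mathbf e_3-\mathbf e_4$, whose Rayleigh quotients differ. So $\Gamma$ is not a multiple of the identity.

Give $X$ independent standard Gaussian entries; this law has the same null sets as Lebesgue measure. The matrices $X\Pi$ and $X(I-\Pi)$ are independent. Since $p\ge2$ and $n-k+1\ge2$, the two largest eigenvalues $\lambda_1>\lambda_2$ of $K_{H_*}$ are almost surely positive and simple. Their eigenvectors $\mathbf d,\hat{\mathbf d}$ form, up to signs, a uniformly distributed orthonormal pair in the range of $I-\Pi$. Almost surely $\mathbf d$ is not an eigenvector of $\Gamma$. Conditioning on $\mathbf d$ then shows that $\hat{\mathbf d}^T\Gamma\mathbf d\ne0$ almost surely.

With $\Omega=\operatorname{diag}(d_i/s_i)$, we have
$$\beta=\operatorname{Tr}(\Omega QK\Pi)=\langle XQ\Omega\Pi,\ X\Pi\rangle .$$
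The first matrix in this inner product depends only on $X(I-\Pi)$. It is almost surely nonzero, because
$$(X\hat{\mathbf d})^TXQ\Omega\Pi\,\mathbf h=\lambda_2\,\hat{\mathbf d}^T\Omega\mathbf h=\lambda_2\,\hat{\mathbf d}^T\Gamma\mathbf d .$$
Given $X(I-\Pi)$, the number $\beta$ is therefore Gaussian with positive variance. Hence $\beta\ne0$ almost surely. □

## V. Additional remarks

Both sides of the alternative in Theorem 4 occur for familiar kinds of data.

### A. Kernel-NMF

Kernel-NMF [2] runs Eqs. (2) and (3) with a kernel matrix $K$. Every positive semidefinite $K$ with positive diagonal equals $X^TX$ for some $X$ with no zero column, so Theorem 4 applies. The origin is outside the convex hull exactly when $\mathbf v^TK\mathbf v>0$ for all nonzero $\mathbf v\ge0$. This holds if $K$ is positive definite or entrywise nonnegative. In particular, with a Gaussian kernel and $0<\eta<1$, the balanced iterates converge to a KKT point for all data, all $k$ and all positive starts.

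### B. Data that surround the origin

For sufficiently spread data, every run of Convex-NMF that improves on the SVD with $k-1$ factors diverges.

**Theorem 11:** Let $p,k\ge2$ and $0<\eta<1$. Suppose that for each pair of orthogonal unit vectors $\mathbf u,\mathbf v$, some data point satisfies $\mathbf u^T\mathbf x_i>0$ and $\mathbf v^T\mathbf x_i>0$. Then every run of Convex-NMF that reaches $J_t<E_{k-1}$ diverges.

**Proof.** Otherwise Theorem 4(B) gives a KKT point with $J<E_{k-1}$. At this point $F=XW$ has rank $k$. Put $R=FG^T-X$ and $\Lambda=R^TF$. The KKT conditions give $X^TRG\ge0$ and $\Lambda\ge0$.

Every open half-space through the origin contains a data point, so $RG=0$. Thus $G^T\Lambda=0$. As both matrices are nonnegative, for each $i$ either row $i$ of $G$ or row $i$ of $\Lambda$ vanishes.

Let $\mathbf u$ be the first column of $F(F^TF)^{-1}$, which is orthogonal to $\mathbf f_2$. If row $i$ of $G$ vanishes, then $\mathbf f_2^T\mathbf x_i=-\Lambda_{i2}\le0$. If row $i$ of $\Lambda$ vanishes, then $\mathbf u^T\mathbf x_i=G_{i1}\ge0$. The directions of $-\mathbf u$ and $\mathbf f_2$ therefore violate the hypothesis. □

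The hypothesis holds once every unit vector makes an angle less than $\pi/4$ with some data point. For independent samples from a nondegenerate Gaussian distribution, this is almost surely true for all large $n$.

## VI. Conclusions

We have extended the monotonicity theorems of Ding, Li and Jordan to the exact range of exponents, and strengthened them to statements about the full alternating iterations. Convex-NMF converges, up to rescaling, to a KKT point unless its factors tend to infinity. For data of rank at least two, the position of the origin relative to the convex hull decides whether divergence is possible. Semi-NMF obeys a similar alternative once its error falls below $E_{k-1}$, apart from locked entries. With at least three factors, it can also stall short of stationarity on almost every data matrix.

The KKT points obtained here need not be local minima. Theorem 7 does not cover $k=2$, and its open set is not claimed to contain the K-means initialization. We also leave open whether $FG^T$ converges in every divergent run.
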